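\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{them}{Theorem}
\newtheorem{lema}{Lemma}
\newtheorem{rk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\hA}{\widehat{\mathcal{A}}}
\newcommand{\hM}{\widehat{\mathcal{M}}}
\newcommand{\hU}{\widehat{\mathcal{U}}}
\newcommand{\hC}{\widehat{\mathcal{C}}}
\begin{document}

\begin{center}
{\bf\Large On a contraction property of the Bellman operator\\[2pt]
with the CES aggregator}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}
We consider Markov decision processes on Borel spaces with recursive utility
given by the \emph{CES} aggregator with exponent $p\neq0$ and the risk-averse
entropic certainty equivalent. For per-period utilities lying between two
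positive constants, Ja\'skiewicz and Nowak proved that the Bellman and Koopmans
equations have unique solutions that are bounded and bounded away from zero.
Under continuity-compactness conditions they also obtained an optimal stationary
policy. We give a short proof of these results. By Jensen's inequality and one
differentiation, the Bellman operator is a contraction on the logarithmic scale,
whatever the sign of $p$. For $0<p<1$ we also show that it is a contraction after
the substitution $v\mapsto v^p$, with the discount factor as modulus. In this
case the per-period utility need only be bounded and non-negative.

\section{Introduction}

Recursive utility lets a dynamic model treat attitudes to risk and to
intertemporal substitution separately, see \cite{ez,kp,weil}. A certainty
equivalent $M$ turns the random continuation value into a number, and an
aggregator $W$ combines this number with the current utility $u$. In a Markov
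decision process with transition probability $q$, the Bellman equation becomes
\begin{equation}\label{bell}
v(s)=\sup_{a\in A(s)}W\bigl(u(s,a),M(v)(s,a)\bigr),\qquad s\in S.
\end{equation}
This paper concerns the \emph{CES} aggregator and the entropic certainty
equivalent,
\begin{equation}\label{WM}
W(x,y)=\bigl[(1-\beta)x^p+\beta y^p\bigr]^{1/p},\qquad
M(v)(s,a)=\frac1r\ln\int_S e^{rv(s')}q(ds'|s,a),
\end{equation}
where $p\ne0$ and $r<0$. For $p<1$ the slope $\partial W/\partial y$ can exceed
one, so the classical estimate in the supremum norm \cite{black} is not
available.

Ja\'skiewicz and Nowak \cite{jn} solved this problem for $p<1$ and for $u$
bounded and bounded away from zero. They construct solutions by monotone
iteration, from below in the upper semianalytic case and from above in the upper
semicontinuous case. For uniqueness they prove that the Bellman operator is
strongly subhomogeneous and iterate an auxiliary function $\psi$. The function
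$\psi$, the convergence of the finite horizon utilities and the optimality of a
stationary policy are each obtained separately for $p>0$ and $p<0$.

Our starting point is that, although the slope of $W$ in $y$ may be large, its
elasticity
$$
\frac{\partial\ln W}{\partial\ln y}=\frac{\beta y^p}{(1-\beta)x^p+\beta y^p}
$$
is always less than one, uniformly on compact subsets of $(0,\infty)^2$. By
Jensen's inequality, $M$ does not increase the distance
$\sup_s|\ln v(s)-\ln w(s)|$. Hence the Bellman operator is a contraction for this
distance (Lemma \ref{key}). One application of Banach's principle then gives
existence, uniqueness and regularity of the solution, and the same estimate
handles policies. The proof needs no monotone approximation, no interchange of
limits with maxima or integrals, and no distinction between the signs of $p$.
Theorems \ref{t1}--\ref{t4} below contain Theorems 1--9 of \cite{jn}.

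The tools have a long history. The distance is due to Thompson \cite{tho}.
Marinacci and Montrucchio \cite{mm} introduced it to the study of the Koopmans
equation, and theirs is the method closest to ours. Their Thompson aggregators
satisfy $W(x,0)>0$ for $x>0$, which excludes $p<0$. The subhomogeneity of $M$,
inequality (\ref{jensen}) below, is also an ingredient of \cite{jn,mm}. Lemma
\ref{key} is a version, on an order interval, of the known condition
$T(\lambda v)\le\lambda^\theta Tv$ for $\lambda\ge1$, see \cite{mmt} and, for
related dynamic programming models, \cite{balb}. Montrucchio and Stanca \cite{ms}
use this condition for the Cobb--Douglas aggregator. They treat the \emph{CES}
aggregator, for both signs of $p$ and a given consumption process, by order
concavity instead. Other non-contractive approaches to dynamic programming are
developed in \cite{psy,rens}. Our passage from a monotone contraction to an
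optimal policy follows Blackwell \cite{black} and Denardo \cite{den}. The
contribution here is to show that the whole model of \cite{jn} falls within this
classical scheme. Besides Banach's principle, we quote only the standard facts
on measurability and semicontinuity that the time additive theory also requires.

These facts are listed in Section \ref{prel}. Section \ref{model} describes the
model, and Section \ref{main} contains the contraction estimate and the main
results. Power certainty equivalents are covered in Section \ref{other}. In
Section \ref{lower} we remove the positive lower bound on $u$ when $0<p<1$.
Section \ref{concl} compares the rates of convergence. The remaining proofs are
in the Appendix.

\section{Preliminaries}\label{prel}

A Borel space is a non-empty Borel subset of a Polish space. A real function $g$
on such a space is {\it upper semianalytic} if every set $\{g>c\}$ is analytic. A
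transition probability is {\it Feller} if integration against it takes bounded
continuous functions to continuous functions. The supremum norm is denoted by
$\|\cdot\|$.

Let $S$, $A$, $X$, $Y$ be Borel spaces. Let $\K\subset S\times A$ be a Borel set
with non-empty sections $A(s)=\{a:(s,a)\in\K\}$, and let $\Phi$ be the set of
Borel maps $f:S\to A$ with $f(s)\in A(s)$ for all $s$. For bounded $h:\K\to\R$
put $h^*(s)=\sup_{a\in A(s)}h(s,a)$. We use the following facts. Those taken from
\cite{bs} are written here for maximisation.
\begin{itemize}
\item[(F1)] Borel sets are analytic, and analytic sets are universally
measurable. Countable unions and intersections of analytic sets are analytic.
Pointwise limits of sequences of upper semianalytic functions are upper
semianalytic \cite[Sections 7.6--7.7]{bs}.
\item[(F2)] Let $\xi$ be a Borel transition probability from $X$ to $Y$ and let
$g:X\times Y\to\R$ be bounded. If $g$ is Borel (upper semianalytic), then so is
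$x\mapsto\int g(x,y)\xi(dy|x)$. If $\xi$ is Feller, the same holds for continuity
and for upper semicontinuity \cite[Propositions 7.29--7.31, 7.48]{bs}.
\item[(F3)] If $h$ is upper semianalytic, then so is $h^*$
\cite[Proposition 7.47]{bs}. If the sets $A(s)$ are compact and both $h$ and the
correspondence $s\mapsto A(s)$ are upper semicontinuous (continuous), then so is
$h^*$ \cite[Lemma 17.30, Theorem 17.31]{ab}.
\item[(F4)] If the sets $A(s)$ are compact, $h$ is Borel and each $h(s,\cdot)$ is
upper semicontinuous, then there is $f\in\Phi$ with $h^*(s)=h(s,f(s))$ for all
$s$. In particular, $h^*$ is Borel \cite[Corollary 1]{bp}.
\end{itemize}

\section{The model and recursive utility}\label{model}

The decision process has a state space $S$, an action space $A$ and a set $\K$ of
feasible pairs, all as in Section \ref{prel}. The other data are
\begin{itemize}
\item[(i)] a Borel transition probability $q$ from $\K$ to $S$;
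\item[(ii)] a Borel function $u:\K\to\R$ with $0<\inf u\le\sup u<\infty$;
\item[(iii)] numbers $\beta\in[0,1)$, $p\ne0$ and $r<0$.
\end{itemize}
Fix any interval $I=[\epsilon,B]$, $0<\epsilon<B$, containing all values of $u$
and of $(1-\beta)^{1/p}u$. By $\hC\subset\hU\subset\hM\subset\hA$ we denote the
classes of continuous, upper semicontinuous, Borel and upper semianalytic
functions from $S$ to $I$. Each of them is closed under uniform limits.

Let $W$ and $M$ be given by (\ref{WM}). For universally measurable $v:S\to I$ and
$f\in\Phi$ put
\begin{gather*}
H(s,a,v)=W\bigl(u(s,a),M(v)(s,a)\bigr),\\
\T v(s)=\sup_{a\in A(s)}H(s,a,v),\qquad \T_fv(s)=H(s,f(s),v).
\end{gather*}
Both $W$ and $M$ are non-decreasing, and $W(c,c)=M(c)=c$ for constants $c\in I$.
Hence $M(v)$ and $H(\cdot,\cdot,v)$ take values in $I$, and $H$ is non-decreasing
in $v$. The {\it Bellman equation} (\ref{bell}) reads $v=\T v$. The {\it Koopmans
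equation} for $f$ is $v=\T_fv$.

Let $X_n=\K^{n-1}\times S$ be the space of histories $h_n=(s_1,a_1,\ldots,s_n)$.
A {\it policy} $\pi=(\pi_n)$ consists of Borel maps $\pi_n:X_n\to A$ with
$\pi_n(h_n)\in A(s_n)$. Each $f\in\Phi$ defines the {\it stationary policy}
$\pi_n(h_n)=f(s_n)$. For Borel $g:X_{n+1}\to I$ put
$$
\T_{\pi_n}g(h_n)=H\bigl(s_n,\pi_n(h_n),\,g(h_n,\pi_n(h_n),\cdot)\bigr).
$$
By (F2), this is a Borel function from $X_n$ to $I$. With the terminal utility
$g_n(h_n)=(1-\beta)^{1/p}u(s_n,\pi_n(h_n))$, the {\it recursive utilities} of
$\pi$ over a finite and an infinite horizon are
\begin{equation}\label{util}
U_n(\pi)=\T_{\pi_1}\cdots\T_{\pi_{n-1}}g_n,\qquad
U(\pi)=\lim_{n\to\infty}U_n(\pi).
\end{equation}
This is the definition of \cite{jn}, written out for history-dependent policies.
The existence of the limit is part of Theorem \ref{t3}. A policy $\pi^*$ is
{\it optimal} if $U(\pi^*)\ge U(\pi)$ on $S$ for every policy $\pi$.

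\section{The Bellman equation}\label{main}

\subsection{Existence and uniqueness}

For functions $v,w$ with values in $I$ put $d(v,w)=\|\ln v-\ln w\|$. By the mean
value theorem,
\begin{equation}\label{equiv}
\epsilon\,d(v,w)\le\|v-w\|\le B\,d(v,w).
\end{equation}
So $\hC$, $\hU$, $\hM$ and $\hA$ are complete in the metric $d$. Put
$$
D=\ln\frac B\epsilon,\qquad
\theta=\frac{\beta}{\beta+(1-\beta)(\epsilon/B)^{|p|}}<1,
$$
and note that $d(v,w)\le D$.

\begin{lema}\label{key}
For all universally measurable $v,w:S\to I$ and all $(s,a)\in\K$,
$$|\ln H(s,a,v)-\ln H(s,a,w)|\le\theta\,d(v,w).$$
Consequently, $d(\T v,\T w)\le\theta d(v,w)$ and
$d(\T_fv,\T_fw)\le\theta d(v,w)$ for $f\in\Phi$.
\end{lema}

\noindent{\bf Proof }
Fix $(s,a)$ and omit it from the notation. For $\lambda\ge1$, Jensen's inequality
gives $\int e^{r\lambda w}dq\ge(\int e^{rw}dq)^\lambda$. Since $r<0$, this means
\begin{equation}\label{jensen}
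M(\lambda w)\le\lambda M(w).
\end{equation}
Take $\lambda=e^{d(v,w)}$. Then $v\le\lambda w$, so $M(v)\le\lambda M(w)$. By
symmetry,
$$|\ln M(v)-\ln M(w)|\le d(v,w).$$
Next, for $e^t\in I$,
$$
0\le\frac{\partial}{\partial t}\ln W(u,e^t)
=\frac{\beta}{\beta+(1-\beta)(u/e^{t})^p}\le\theta .
$$
The mean value theorem between $t=\ln M(v)$ and $t=\ln M(w)$ gives the first
assertion. The others follow by taking suprema over $a$, or by setting $a=f(s)$.
$\Box$\medskip

As in \cite{jn}, regularity of the solution is studied under three alternative
sets of conditions. In each of them the sets $A(s)$ are assumed to be compact.
\begin{itemize}
\item[(U)] The correspondence $s\mapsto A(s)$ and the function $u$ are upper
semicontinuous, and $q$ is Feller.
\item[(C)] The correspondence $s\mapsto A(s)$ and the function $u$ are
continuous, and $q$ is Feller.
\item[(S)] For each $s\in S$ and each bounded Borel function $v$, both $u(s,a)$
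and $\int_Sv(s')q(ds'|s,a)$ are continuous in $a\in A(s)$.
\end{itemize}
The next lemma is a routine consequence of (F1)--(F4) and is proved in
Appendix A.

\begin{lema}\label{inv}
The operator $\T$ maps $\hA$ into itself. Under (U), (C) or (S) it maps $\hU$,
$\hC$ or $\hM$, respectively, into itself, and for each $v$ in that class there
is $f\in\Phi$ with $\T_fv=\T v$.
\end{lema}

\begin{them}\label{t1}
In the model of Section \ref{model} the following holds.\\
(a) The Bellman equation has a solution $v^*\in\hA$. It is the only universally
measurable solution $v$ with $0<\inf v\le\sup v<\infty$. Moreover,
$\|\T^nv-v^*\|\le BD\theta^n$ for all $v\in\hA$ and $n\in\N$.\\
(b) Under (U), (C) or (S), the function $v^*$ belongs to $\hU$, $\hC$ or $\hM$,
respectively.
\end{them}

\noindent{\bf Proof }
By Lemmas \ref{key} and \ref{inv}, $\T$ is a contraction of the complete space
$(\hA,d)$. Banach's principle gives a fixed point $v^*$ with
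$d(\T^nv,v^*)\le D\theta^n$, and (\ref{equiv}) gives the bound in norm. Let $v$
be any solution as in (a). Enlarge $I$, if necessary, so that it contains the
values of $v$. Lemma \ref{key} for this interval gives
$d(v,v^*)\le\theta d(v,v^*)$, so $v=v^*$. In (b), the class in question is
closed, is mapped into itself and contains the constant $B$. Hence it contains
$v^*=\lim_n\T^nB$. $\Box$

\begin{rk}\rm
The bounds on $v$ in (a) cannot be omitted, as the example in
\cite[Section 3.4]{ms} shows. Let $S=\N$, $u\equiv1$ and $\beta>0$, and let the
state move from $s$ to $s+1$. Then $v(s)=(1+c\beta^{-s})^{1/p}$ solves
(\ref{bell}) for every $c\ge0$. For $c>0$ it is unbounded if $p>0$ and tends to
zero if $p<0$.
\end{rk}

\subsection{The Koopmans equation and optimal policies}

\begin{them}\label{t2}
In the model of Section \ref{model}, for every $f\in\Phi$ the utility $U(f)$
exists and is the unique solution in $\hM$ of the Koopmans equation.
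\end{them}

\noindent{\bf Proof }
By (F2) and Lemma \ref{key}, $\T_f$ is a contraction of $(\hM,d)$. Hence
$U_n(f)=\T_f^{n-1}U_1(f)$ converges to its unique fixed point. $\Box$

\begin{them}\label{t3}
In the model of Section \ref{model} the following holds.\\
(a) For every policy $\pi$ the limit $U(\pi)$ exists and $U(\pi)\le v^*$.\\
(b) Under (U), (C) or (S) there is $f^*\in\Phi$ with $\T_{f^*}v^*=\T v^*$. Every
such $f^*$ is optimal, and $U(f^*)=v^*$.
\end{them}

The proof is in Appendix B.

\section{Applications to other certainty equivalents}\label{other}

For $\gamma\ne0$ let
$$P(v)(s,a)=\Bigl(\int_Sv(s')^\gamma q(ds'|s,a)\Bigr)^{1/\gamma}.$$
Replacing $M$ by $P$ gives the Epstein--Zin preferences. The choice $\gamma=1$ is
the risk-neutral case.

\begin{them}\label{t4}
For all $p\neq0$ and $\gamma\ne0$, Theorems \ref{t1}--\ref{t3} remain true, under
the same assumptions, with $P$ in place of $M$.
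\end{them}

\noindent{\bf Proof }
The proofs use two properties of $M$. One is (\ref{jensen}), which $P$ satisfies
with equality. The other is that $M(v)=\varphi^{-1}(\int\varphi(v)dq)$ for a
continuous strictly increasing $\varphi$. This gives monotonicity, the equality
$M(c)=c$ and the measurability properties. For $P$ take
$\varphi(y)=y^\gamma/\gamma$. $\Box$

\section{Comments on the lower bound for $u$}\label{lower}

In this section $0<p<1$ and the certainty equivalent is again $M$. We replace
(ii) by the assumption that $u$ is Borel and $0\le u\le B$. The four classes of
functions, the operators and the utilities are defined as before, with $I=[0,B]$.

Propositions 1 and 2 of \cite{jn} treat this case when an iterate of $\T$ at the
zero function is bounded away from zero. For optimality of $f^*$ they require the
same of $\T_{f^*}$. A different metric,
$$\rho(v,w)=\|v^p-w^p\|,$$
shows that neither condition is needed.

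\begin{lema}\label{power}
Let $0<p<1$ and $0\le u\le B$. For all universally measurable $v,w:S\to[0,B]$ and
all $(s,a)\in\K$,
$$|H(s,a,v)^p-H(s,a,w)^p|\le\beta\rho(v,w).$$
\end{lema}

The proof is in Appendix C. The substitution $v\mapsto v^p$ is used for the
risk-neutral and deterministic models in \cite[Section 5]{jn}. Werner \cite{wer}
studies joint transformations of the aggregator and the certainty equivalent in
general. In the language of \cite{mm}, the point of Lemma \ref{power} is that the
transformed entropic certainty equivalent is constant subadditive.

\begin{them}\label{t5}
Let $0<p<1$ and $0\le u\le B$. Then the Bellman equation has exactly one bounded
non-negative universally measurable solution $v^*$. It belongs to $\hA$, and
$\rho(\T^nv,v^*)\le B^p\beta^n$ for all $v\in\hA$ and $n\in\N$. The conclusions
of Theorems \ref{t1}(b), \ref{t2} and \ref{t3} hold with $I=[0,B]$.
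\end{them}

\noindent{\bf Proof }
The map $y\mapsto y^p$ on $[0,B]$ and its inverse are uniformly continuous, so
the four classes are complete in the metric $\rho$. The proof of Lemma \ref{inv}
does not use $\epsilon>0$. The proofs of Theorems \ref{t1}--\ref{t3} therefore
apply, with Lemma \ref{power} in place of Lemma \ref{key} and $(\rho,\beta,B^p)$
in place of $(d,\theta,D)$. $\Box$

\section{Concluding remarks}\label{concl}

The constant $\theta$ is implicit in \cite{jn}. For both signs of $p$, the
function $\psi$ constructed there can be written as
$\psi(c)=(1-\theta+\theta c^p)^{1/p}$. Thus Theorem \ref{t1} does not improve the
asymptotic rate of value iteration obtainable from that paper. The gain is in the
proof. The estimate in \cite{jn} compares the iterates with a solution that has
first been constructed by other means, whereas Lemma \ref{key} also produces the
solution, its regularity and the utilities of all policies.

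For $\beta>0$ the modulus $\theta$ tends to one as $\epsilon/B\to0$. Theorem
\ref{t5} shows that for $0<p<1$ this loss is due only to the choice of metric.
For $p<0$ we claim nothing without a positive lower bound on $u$.

\section{Appendix}

Appendix A checks measurability and semicontinuity, and Appendix B deals with
policies. Appendix C is needed only for Section \ref{lower}.

\subsection{Appendix A}

\noindent{\bf Proof of Lemma \ref{inv} }
We have $M(v)=\varphi^{-1}(\int\varphi(v)dq)$ with $\varphi(y)=-e^{ry}$. The
functions $\varphi$ and $\varphi^{-1}$ are continuous and strictly increasing.
So, by (F2), $M(v)$ is Borel (upper semianalytic) on $\K$ whenever $v$ is. If $q$
is Feller, the same holds for continuity and for upper semicontinuity.

Write $h=H(\cdot,\cdot,v)=W(u,M(v))$. Extend $W$ from $I^2$ to $\R^2$ by
replacing each argument with the nearest point of $I$. The extension is
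continuous and non-decreasing. Hence, with unions over rational pairs $(x,y)$,
\begin{align*}
\{h>c\}&=\bigcup_{W(x,y)>c}\{u>x\}\cap\{M(v)>y\},\\
\{h<c\}&=\bigcup_{W(x,y)<c}\{u<x\}\cap\{M(v)<y\}.
\end{align*}
For $v\in\hA$ the first set is analytic by (F1), so $h$ is upper semianalytic.
Under (U) and for $v\in\hU$ the second set is open in $\K$, so $h$ is upper
semicontinuous. Under (C) and for $v\in\hC$ the function $h$ is continuous. Under
(S) and for $v\in\hM$ it is Borel and continuous in $a$. Since $\T v=h^*$ takes
values in $I$, all assertions follow from (F3) and (F4). $\Box$

\subsection{Appendix B}

\noindent{\bf Proof of Theorem \ref{t3} }
(a) Put $Q_n=\T_{\pi_1}\cdots\T_{\pi_n}$. Lemma \ref{key}, applied at each fixed
history, gives $d(\T_{\pi_k}g,\T_{\pi_k}g')\le\theta d(g,g')$ for Borel
$g,g':X_{k+1}\to I$. For $m>n$ we have $U_m(\pi)=Q_ng$ with some Borel
$g:X_{n+1}\to I$. Therefore
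$$d\bigl(U_m(\pi),Q_n\epsilon\bigr)\le D\theta^n,\qquad m>n.$$
So $(U_m(\pi))$ is a Cauchy sequence in $\hM$, and its limit $U(\pi)$ equals
$\lim_nQ_n\epsilon$.

If $g(h_{k+1})\le v^*(s_{k+1})$ on $X_{k+1}$, then on $X_k$
$$\T_{\pi_k}g(h_k)\le H(s_k,\pi_k(h_k),v^*)\le\T v^*(s_k)=v^*(s_k).$$
Start from $\epsilon\le v^*$ and apply this for $k=n,\ldots,1$. We get
$Q_n\epsilon\le v^*$, and hence $U(\pi)\le v^*$.

(b) The selector $f^*$ exists by Theorem \ref{t1}(b) and Lemma \ref{inv}. For any
such selector, $v^*\in\hM$ is a fixed point of $\T_{f^*}$. Thus $v^*=U(f^*)$ by
Theorem \ref{t2}, and $f^*$ is optimal by (a). $\Box$

\subsection{Appendix C}

\noindent{\bf Proof of Lemma \ref{power} }
Fix $(s,a)$ and omit it from the notation. Put $c=\rho(v,w)$, $m=M(w)$ and
$k(y)=(y^p+c)^{1/p}$, so that $v\le k(w)$. We claim that $M(v)\le k(m)$.

If $m=0$, then $w=0$ almost surely, and the claim is clear. Let $m>0$. The
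derivative $k'(y)=(1+cy^{-p})^{(1-p)/p}$ is non-increasing and at least one. So
$k$ is concave on $[0,\infty)$, and with $\lambda=k'(m)\ge1$ we have
$$v\le k(w)\le k(m)+\lambda(w-m).$$
The operator $M$ is monotone and commutes with the addition of constants.
Inequality (\ref{jensen}), whose proof is valid for every bounded universally
measurable $w$, now gives
$$M(v)\le k(m)-\lambda m+M(\lambda w)\le k(m).$$
Thus $M(v)^p\le M(w)^p+c$, and by symmetry $|M(v)^p-M(w)^p|\le c$. Finally,
$$H(s,a,v)^p-H(s,a,w)^p=\beta\bigl(M(v)^p-M(w)^p\bigr).\quad\Box$$

\end{document}
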